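\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\title{Shared parent lists and quadrant searches: limits of the northeast method for the transportation problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Kaijser's improvement of the primal-dual algorithm for the transportation problem links every point to its \emph{parents}, the points immediately southwest of it. A set of $N$ points can have $N^2/4$ links, and he left open whether quadratic storage can be avoided by exploiting the similarity of the parent sets.

We show that, when the parent sets are stored as unions of shared lists, the worst case in the plane is $\Theta(N\log N)$, whether or not the lists may be nested. This removes a logarithm from the best known bound for biclique covers of empty-rectangle graphs. Almost linear storage of this kind is still possible in three dimensions, but we construct examples which rule it out in four. In every fixed dimension $d\ge6$ the worst case for unnested lists is $\Theta(N^2/\log N)$, the same as for arbitrary graphs. Finally we show that, for the Euclidean distance, a complete search for admissible arcs by Kaijser's half-line and quadrant criteria can require $N^{3/2}/8$ steps for digital images and $N^2/2$ steps for general planar sets, even when only $O(N)$ arcs are admissible.

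\medskip
{\bf Mathematics Subject Classification (2020)}: Primary 90C08; Secondary 05C62, 06A07, 68U05.
\end{abstract}

\section{Introduction.}

Let $K_1$ be a finite set of sources and $K_2$ a finite set of sinks in the plane, with storages and demands of equal total. The transportation problem asks for the cheapest way to meet the demands when a unit sent from $p$ to $q$ costs $\delta(p,q)$. The primal-dual algorithm keeps variables satisfying $\alpha(p)+\beta(q)\le\delta(p,q)$. It must repeatedly find the \emph{admissible arcs}, the pairs $(p,q)$ for which equality holds.

In 2009 Kaijser \cite{Kai09}, continuing \cite{Kai98}, gave criteria by which this search can discard a half-line or a quadrant of sinks at a time. To apply them to points which do not form a grid, he organizes the points in a directed acyclic graph. A point $p$ is a \emph{parent} of $q$ if it is southwest of $q$ and the rectangle spanned by $p$ and $q$ contains no third point. Two questions about the reach of the method are left open in his paper. The first (Section 13) is whether the parent sets, whose total size can be $N^2/4$, really need quadratic storage, since large parent sets seem to resemble each other. The second (Section 10) is whether the criteria for the Euclidean distance usually reduce a search to $O(N)$ steps.

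Since then, Schmitzer \cite{Sch16} has built a multiscale method on related exclusion criteria, and Agarwal et al.\ \cite{AFPVX} have solved the planar problem in time $O(N^2\,\mathrm{polylog}\,N)$ by a different algorithm. These results do not answer the two questions.

The parent relation is also known as direct dominance, or as the Hasse diagram of the point set. Algorithms which list its pairs go back to \cite{GNO89} and \cite{OW88}. Storing it by shared lists amounts to covering it by complete bipartite graphs; see \cite{CY25} for a survey of such covers. The closest earlier work is that of Ashur and Har-Peled \cite{AH23}. They cover the graph of empty rectangles of a planar set, and hence the parent relation, by $O(N)$ complete bipartite graphs with $O(N\log^2N)$ vertices in total. We know of no better bound on this total. The classical lower bound for triangular matrices (see \cite{CILS}) gives only the order $N\log N$.

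This paper has three aims. The first is to close this gap. We construct a covering in which every point occurs $O(\log N)$ times. We also give an example in which even nested lists need size $\frac12N\log N$.

The second aim is to find out how far the similarity of the parent sets persists when the dimension $d$ grows. It fails from $d=4$ on. The table gives our worst-case bounds for fixed $d$, for the three forms of storage defined in Section 2.
\begin{center}
\begin{tabular}{c|c|c|c}
$d$ & shared lists & nested lists & bits in a point's record\\ \hline
$2$ & $\Theta(N\log N)$ & $\Theta(N\log N)$ & $\Theta(\log N)$\\
$3$ & $O(N\log^8N)$ & $O(N\log^8N)$ & $O(\log^3N)$\\
$4,5$ & $\Omega(N^{5/3}/\log^2N)$ & $\Omega(N^{3/2}/\log^2N)$ & $\Omega(N^{1/2})$\\
$\ge6$ & $\Theta(N^2/\log N)$ & $\Omega(N^2/\log^2N)$ & $\Omega(N^{1/2})$
\end{tabular}
\end{center}

The third aim is to bound the cost of the search itself from below, however the points are stored and in whatever order they are visited. For two digital images on a full grid the bound is the difference between their $L^1$ and Euclidean Kantorovich distances, divided by the largest grey-value.

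Sections 2 and 3 contain definitions and two known tools. The upper bound in the plane is proved in Section 4 and the lower bound in Section 5. Section 6 treats three dimensions, and Section 7 gives the examples in four and six dimensions. Section 8, which can be read independently, concerns the stopping criteria. Section 9 is a summary.

\section{Basic notations and terminology.}

Logarithms are to base 2, and $[n]=\{1,\dots,n\}$. For $p,q\in\mathbb R^d$ we write $p\le q$ if this holds in every coordinate, and $p<q$ if also $p\ne q$. In the plane we write $p=(x_p,y_p)$ and use NE, NW, SE and SW for the compass directions.

Let $K\subset\mathbb R^d$ be finite. A point $b\in K$ is \emph{between} $p$ and $q$ if $p<b<q$. If $p,q\in K$, $p<q$ and no point is between them, then $p$ is a \emph{parent} of $q$ and $q$ is a \emph{child} of $p$. The set of these pairs $(p,q)$ is denoted by $\Pi(K)$. We consider three ways to store it.

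A \emph{block} is a nonempty product $A\times B\subset\Pi(K)$, and its \emph{weight} is $|A|+|B|$. It represents a list $A$ which is stored once, together with a pointer to it from each point of $B$. A \emph{covering} is a family of blocks whose union is $\Pi(K)$. Let $W(K)$ be the least total weight of a covering.

Lists which may point to other lists are described by a \emph{network}, usually called a rectifier network. This is a directed acyclic graph which has, for each $p\in K$, an input node $p^-$ without incoming edges and an output node $p^+$ without outgoing edges. It may have any number of further nodes. There must be a path from $p^-$ to $q^+$ exactly when $(p,q)\in\Pi(K)$. Let $V(K)$ be the least number of edges of a network. Using one node for each block we see that
\[V(K)\le W(K).\]
We write $V_d(N)$ and $W_d(N)$ for the maxima over sets of at most $N$ points in $\mathbb R^d$.

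Finally, each point may be given a binary string, its \emph{record} (or adjacency label), such that the records of $p$ and $q$ alone decide whether $p$ is a parent of $q$. The decision rule may depend on $N$ and $d$, but not on $K$. Let $\ell_d(N)$ be the least record length which suffices for all sets of at most $N$ points.

\medskip
{\bf Remark.} The parents can always be recomputed from the coordinates. Our lower bounds on storage concern the three representations above, not arbitrary data structures.

\section{Some preliminary results.}

Let $|K|\le N$, where $N\ge2$, and put $h=\lceil\log N\rceil$. For each coordinate, sort the points by that coordinate, break ties lexicographically, and replace the coordinate by the rank. This does not change the relation $<$. In Sections 4--6 we may therefore assume that, in each coordinate, the points have distinct values in $\{0,\dots,2^h-1\}$.

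A \emph{dyadic interval of level $s$}, $1\le s\le h$, is a set of integers $\{k2^s,\dots,(k+1)2^s-1\}$ in this range. If $p<q$, take in each coordinate the smallest dyadic interval containing the values of both points. The product of these intervals is \emph{the box of} $(p,q)$. In every coordinate $p$ lies in the lower half of the box and $q$ in the upper half. Conversely, every pair placed in this way in a box $R$ has $R$ as its box.

Let $\Pi_R$ be the set of pairs in $\Pi(K)$ whose box is $R$. Let $A_R$ be the set of their first points and $B_R$ the set of their second points. The sets $\Pi_R$ partition $\Pi(K)$.

Our first tool is the alphabetic code of Gilbert and Moore \cite{GM59}.

\begin{prop}
Let $w_0,\dots,w_m$ be positive numbers with sum $1$. There are binary words $c_0,\dots,c_m$ in increasing lexicographic order, none a prefix of another, of lengths $|c_k|=\lceil\log(1/w_k)\rceil+1$.
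\end{prop}
{\bf Proof.} Divide $[0,1)$ into consecutive intervals of lengths $w_k$. Let $c_k$ consist of the stated number of leading binary digits of the midpoint of interval $k$. Every number which begins with these digits lies in that interval, and both claims follow. Q.E.D.

\medskip
The second tool is due to Nechiporuk; see \cite{JS13}.

\begin{prop}
Let $A,B\subset K$, $G=\Pi(K)\cap(A\times B)$ and $s\ge1$. Suppose that every product $A'\times B'\subset G$ has $\min(|A'|,|B'|)\le s$. Then $W(K)\ge|G|/s$ and $V(K)\ge|G|/s^2$.
\end{prop}
{\bf Proof.} The number of pairs of $G$ in a block is at most $s$ times its weight. This gives the first bound.

In a network, choose a path for each pair of $G$. Let $u$ be the last node of the path, other than the output, which is reached from at most $s$ inputs of $A$. Let $v$ be the next node. Either $v$ is the output, or it is reached from more than $s$ inputs of $A$. In both cases it reaches at most $s$ outputs of $B$. Hence the edge $(u,v)$ is chosen for at most $s^2$ pairs. Q.E.D.

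\section{Sharing the parent sets in the plane.}

\begin{thm}
Let $K\subset\mathbb R^2$ have at most $N$ points, $N\ge2$.

(a) The relation $\Pi(K)$ is a disjoint union of blocks such that each point occurs in at most $40\lceil\log N\rceil$ of them. In particular $W_2(N)\le40N\lceil\log N\rceil$.

(b) $\ell_2(N)=O(\log N)$.
\end{thm}

{\bf Remark 1.} Suppose that no two points share a coordinate. Applying (a) to $K$ and to its mirror image, we obtain a biclique partition of weight $O(N\log N)$ of the graph studied in \cite{AH23}. Unlike \cite{AH23}, we do not keep the number of blocks linear.

{\bf Remark 2.} A point may take part in $\Theta(\log N)$ boxes, and a single box may cost it $\Theta(\log N)$ blocks. The proof shows that these costs can be made to telescope. Alphabetic codes are used for a similar purpose, along the paths of a tree, in \cite{AGKR}.

\medskip
We need two lemmas. Fix a box $R=X\times Y$ with $\Pi_R\ne\emptyset$. Its centre $(\xi,\eta)$, which has half-integer coordinates, divides it into four quarters.

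If $p\in A_R$, then no point $b$ of the SW quarter satisfies $p<b$, since it would be between $p$ and a child of $p$. The corresponding statement holds for $B_R$. Thus neither $A_R$ nor $B_R$ contains two comparable points. Moreover, a point between $p\in A_R$ and $q\in B_R$ must lie in the NW or the SE quarter.

The \emph{staircase} of the NW quarter consists of those points of $K$ in the quarter which have no other such point to their southeast. They form a chain $b_1<\dots<b_m$, possibly empty. For $p\in A_R$ and $q\in B_R$ put
\[ i(p)=|\{k:x_{b_k}<x_p\}|,\qquad j(q)=|\{k:y_{b_k}<y_q\}|. \]
A point $b$ of the NW quarter is between $p$ and $q$ exactly when $x_p<x_b$ and $y_b<y_q$. If there is such a point, there is one on the staircase, and $b_k$ is such a point exactly when $i(p)<k\le j(q)$.

Define $i'(p)$ and $j'(q)$ in the same way from the SE quarter, with the roles of $x$ and $y$ exchanged. For $(p,q)\in A_R\times B_R$ we then have
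\begin{equation}\label{two}
(p,q)\in\Pi_R\iff j(q)\le i(p)\ \text{ and }\ j'(q)\le i'(p).
\end{equation}

The two inequalities can be treated one at a time. For $A\subset A_R$ and $B\subset B_R$ we call $\{(p,q)\in A\times B:j(q)\le i(p)\}$ a \emph{NW piece}. A \emph{SE piece} is defined likewise by $j'(q)\le i'(p)$.

\begin{lem}
The set $\Pi_R$ is a disjoint union of pieces, such that each point occurs in at most one NW piece and at most one SE piece.
\end{lem}
{\bf Proof.} Number the points of $B_R$ as $1,\dots,n$ by increasing $y$, and hence by decreasing $x$. In this order $j$ is nondecreasing and $j'$ is nonincreasing. For fixed $p\in A_R$, the first inequality in (\ref{two}) therefore defines an initial segment $[1,r(p)]$ and the second a final segment $[l(p),n]$. Since $p$ has a child in $B_R$, we have $l(p)\le r(p)$.

As $p$ runs through $A_R$ by increasing $y$, the number $i(p)$ is nonincreasing and $i'(p)$ is nondecreasing. Both $l(p)$ and $r(p)$ are then nonincreasing, so
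\begin{equation}\label{mono}
l(p)<l(p')\ \Longrightarrow\ r(p)\le r(p').
\end{equation}

Put $t_0=0$. As long as $t_k<n$, put
\[t_{k+1}=\min\big(\{n\}\cup\{r(p):l(p)>t_k\}\big),\]
which exceeds $t_k$. Let $B_k=(t_k,t_{k+1}]$ and $A_k=\{p:l(p)\in B_k\}$. If $p\in A_k$, then $r(p)\ge t_{k+1}$ by definition. If $t_{k+2}$ is defined, then also $r(p)\le t_{k+2}$, by (\ref{mono}).

The children in $B_R$ of a point of $A_k$ thus lie in $B_k\cup B_{k+1}$. On $A_k\times B_k$ the first inequality in (\ref{two}) always holds, so this part of $\Pi_R$ is a SE piece. On $A_k\times B_{k+1}$ the second always holds, so this part is a NW piece. Q.E.D.

\medskip
Next we choose code words for the numbers $0,\dots,m$. The $x$-coordinates of the staircase cut the real interval $[\xi-|X|/2,\xi]$ into gaps of lengths $g_0,\dots,g_m$, and $x_p$ lies in gap number $i(p)$. The $y$-coordinates cut $[\eta,\eta+|Y|/2]$ into gaps of lengths $f_0,\dots,f_m$, and $y_q$ lies in gap number $j(q)$. Put
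\begin{equation}\label{weights}
w_k=\frac14\Big(\frac{2g_k}{|X|}+\frac{2f_k}{|Y|}+\mathbf 1_{k=0}+\mathbf 1_{k=m}\Big).
\end{equation}
These numbers are positive and have sum 1. Let $c_0,\dots,c_m$ be the words given by Proposition 1. The \emph{NW word} of $p\in A_R$ is $c_{i(p)}$, and that of $q\in B_R$ is $c_{j(q)}$. The \emph{SE words} are defined by exchanging $x$ and $y$.

\begin{lem}
A point belongs to $A_R$ for at most $2h$ boxes $R$. Its NW words in these boxes have total length at most $8h$, and so have its SE words. The same statements hold for $B_R$.
\end{lem}
{\bf Proof.} List the children of $p$ by increasing $x$, and hence by decreasing $y$. Along this list the horizontal sides of their boxes grow and the vertical sides shrink. Denote the distinct boxes, in order, by $R_s=X_s\times Y_s$, $1\le s\le t$. Then
\[X_1\subset\dots\subset X_t,\qquad Y_1\supset\dots\supset Y_t.\]
The integer $\log|X_s|-\log|Y_s|$ increases strictly, so $t\le2h$. Let $q_s$ be a child with box $R_s$. For $s\ge2$ there are two cases.

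\emph{Case 1: $X_{s-1}=X_s$.} Then $Y_{s-1}$ is strictly larger than $Y_s$. So $q_{s-1}$ lies above $R_s$ and to the right of its centre. A point of the NW quarter of $R_s$ to the right of $p$ would be between $p$ and $q_{s-1}$, so there is no such point. Thus $i(p)=m$ in $R_s$. By (\ref{weights}) we have $w_m\ge1/4$, and the NW word of $p$ has length at most 3.

\emph{Case 2: $X_{s-1}\ne X_s$.} Then $x_{q_{s-1}}$ lies in the left half of $X_s$. Also $q_{s-1}$ is higher than $q_s$, and so higher than the centre of $R_s$. Let $b$ be a point of the NW quarter of $R_s$ with $x_p<x_b<x_{q_{s-1}}$. Since $b$ is not between $p$ and $q_{s-1}$, it is higher than $q_{s-1}$. But then $q_{s-1}$ itself lies in this quarter, southeast of $b$. Hence $b$ is not on the staircase. It follows that in $R_s$
\begin{equation}\label{gap}
g_{i(p)}\ge x_{q_{s-1}}-x_p.
\end{equation}

Let $Z_1\subset\dots\subset Z_u$ be the distinct intervals among the $X_s$, and let $z_1,\dots,z_u$ be their levels. Put $z_{-1}=z_0=1$. We claim that, in the first box $R_s$ with $X_s=Z_a$,
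\[g_{i(p)}\ge2^{z_{a-2}-1}.\]
For $a\le2$ this holds because the gap containing $x_p$ has length at least 1. For $a\ge3$ we have $X_{s-1}=Z_{a-1}$, so $x_{q_{s-1}}$ lies to the right of all of $Z_{a-2}$. Since $x_p$ lies in the left half of $Z_{a-2}$, the claim follows from (\ref{gap}).

In this box (\ref{weights}) gives $w_{i(p)}\ge2^{z_{a-2}-z_a-2}$, so the NW word of $p$ has length at most $3+z_a-z_{a-2}$. All remaining boxes fall under Case 1. The total length is therefore at most
\[3t+\sum_{a=1}^u(z_a-z_{a-2})\le3t+z_u+z_{u-1}\le8h.\]

For $B_R$, apply the reflection $(x,y)\mapsto(2^h-1-y,\,2^h-1-x)$. It maps dyadic boxes to dyadic boxes and exchanges parents with children. It maps each NW staircase to a NW staircase, with the numbering reversed and the two kinds of gaps exchanged. Formula (\ref{weights}) is symmetric under this change, and the word lengths depend only on the weights. This proves the bound for $B_R$. The bounds for SE words follow by exchanging $x$ and $y$. Q.E.D.

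\medskip
{\bf Proof of Theorem 1.} A pair $(p,q)\in A\times B$ belongs to the NW piece on $A\times B$ exactly when the NW word of $q$ is lexicographically at most that of $p$. No word is a proper prefix of another. The piece is therefore the disjoint union of the products
\[\{p\in A:\text{the word of $p$ begins with }v1\}\times\{q\in B:\text{the word of $q$ begins with }v0\},\]
taken over all binary words $v$, and the products
\[\{p\in A:i(p)=k\}\times\{q\in B:j(q)=k\},\qquad 0\le k\le m.\]
We omit the empty products. A point with word $c$ occurs in at most $|c|+1$ of the others. SE pieces are treated in the same way.

A point has two roles, parent and child, and there are two kinds of pieces. By Lemmas 1 and 2 it occurs in at most $4(8h+2h)=40h$ blocks. This proves (a).

For (b), let the record of a point contain its two ranks and two lists. The first list gives the boxes $R$ for which the point is in $A_R$, together with its two words in each. The second does the same for $B_R$. A box containing the point is determined by its two levels. These are monotone along each list, so their successive differences, written in unary, take $O(h)$ bits. By Lemma 2 the words and their delimiters also take $O(h)$ bits.

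Given the records of $p$ and $q$, we check that $p<q$ and compute their box $R$. We then check that $p\in A_R$ and $q\in B_R$, and test (\ref{two}) by comparing words. Q.E.D.

\section{A lower bound in the plane.}

Nesting the lists cannot improve the order in Theorem 1. The argument adapts Wilber's count of alternations for binary search trees \cite{Wil89}.

\begin{thm}
Let $N=2^h$. There is a planar set of $N$ points with $V(K)\ge\frac12N\log N$. For $N$ independent uniform points in a square, the expectation of $V(K)$ is at least $\frac14N\log N$. Consequently, for general $N$, both $V_2(N)$ and $W_2(N)$ are $\Theta(N\log N)$. Also $\ell_2(N)=\Theta(\log N)$.
\end{thm}
{\bf Proof.} For each dyadic interval $X$, list the points whose $x$-rank is in $X$ by increasing $y$. Call $(p,q)$ an \emph{alternation} of $X$ if $q$ follows $p$ directly in this list, with $p$ in the left half and $q$ in the right half. Every alternation belongs to $\Pi(K)$. Different alternations of $X$ have disjoint intervals $[y_p,y_q]$.

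Consider a network. For an output put $z(q^+)=q$. For any other node $v$ reached from an input, let $z(v)$ be the coordinatewise maximum of the points whose inputs reach $v$. Along a path from $p^-$ to $q^+$ the point $z(v)$ starts at $p$, ends at $q$, and satisfies $p\le z(v)\le q$.

If $(p,q)$ is an alternation of $X$, then some edge $(u,v)$ of this path has $x_{z(u)}$ in the left half of $X$ and $x_{z(v)}$ in the right half. The edge determines $X$, as the smallest dyadic interval containing these two numbers. It then determines the alternation, since $y_{z(u)}\in[y_p,y_q]$. Thus $V(K)$ is at least the total number of alternations.

Take the points $(x,y)$, $0\le x<N$, where $y$ is obtained by reversing the $h$ binary digits of $x$. Every list then runs left, right, left, right and so on. This gives $N/2$ alternations on each of the $h$ levels.

For random points, a list of length $k$ is in uniformly random order. Its expected number of alternations is $(k-1)(k/2)^2/(k(k-1))=k/4$, which gives $N/4$ on each level.

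Finally, the points of a chain must have distinct records, so $\ell_2(N)=\Omega(\log N)$. The upper bounds are given by Theorem 1. Q.E.D.

\medskip
{\bf Remark.} The proof uses only that every parent pair has a path and that a path from $p^-$ to $q^+$ implies $p\le q$. The bound therefore also holds for networks which lead from each point to \emph{all} points northeast of it.

\section{Parent sets in three dimensions.}

\begin{thm}
$W_3(N)=O(N\log^8N)$ and $\ell_3(N)=O(\log^3N)$.
\end{thm}
{\bf Proof.} Let $q$ and $q'$ be children of $p$. The box of $(p,q')$ cannot have a higher level than the box of $(p,q)$ in all three coordinates, since then $p<q<q'$. Each line in direction $(1,1,1)$ thus contains at most one of the level triples of these boxes. Hence $p\in A_R$ for at most $3h^2$ boxes $R$. The same holds for $B_R$.

As in the plane, a point between $p\in A_R$ and $q\in B_R$ cannot lie in the lowest or the highest octant of $R$. Consider the octant which is high in coordinate $i$ only. A point $b$ of this octant is between $p$ and $q$ exactly when $b_i<q_i$ and $p_j<b_j$ for both $j\ne i$. Let $\tau_i(p)$ be the least $b_i$ among the points of the octant satisfying the latter two conditions, or $2^h$ if there is none. The octant then contains no point between $p$ and $q$ exactly when $q_i<\tau_i(p)$.

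Symmetrically, the octant which is low in coordinate $i$ only gives a condition $\sigma_i(q)<p_i$. Thus $\Pi_R$ is defined in $A_R\times B_R$ by six inequalities, each comparing a number attached to $p$ with a number attached to $q$.

A relation between two sets with $n$ elements in all, defined by a conjunction of $k$ such inequalities, has a covering of weight $O(n\log^kn)$ for fixed $k$ \cite[Theorem 6]{CY25}. Since $\sum_R(|A_R|+|B_R|)\le6h^2N$, the first bound follows. For the second, let each point store its ranks and, for each of its $O(h^2)$ boxes, the levels and its three thresholds. Q.E.D.

\section{Examples in four and six dimensions.}

In four dimensions an orthant can be low in two coordinates and high in two. It then no longer reduces to a threshold, and the conclusion of Theorem 3 fails.

\begin{thm}
For $d\ge4$,
\[W_d(N)=\Omega\Big(\frac{N^{5/3}}{\log^2N}\Big),\qquad V_d(N)=\Omega\Big(\frac{N^{3/2}}{\log^2N}\Big),\qquad \ell_d(N)=\Omega(N^{1/2}).\]
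\end{thm}

\begin{thm}
For $d\ge6$, we have $W_d(N)=\Theta(N^2/\log N)$ and $V_d(N)=\Omega(N^2/\log^2N)$.
\end{thm}

Since we can append zero coordinates, it suffices to construct examples for $d=4$ and $d=6$. We place the points in a product of planes and use one point for each forbidden pair of values. This device is known from hardness proofs for empty boxes \cite{GKWW}.

Let $t\ge2$, and let $A$ and $B$ be finite sets with maps $u_1,\dots,u_t:A\to[n]$ and $v_1,\dots,v_t:B\to[n]$. A \emph{prohibition} is a quadruple $(k,l,a,b)$ with $k,l\in[t]$, $k\ne l$ and $a,b\in[n]$. It \emph{forbids} the pairs $(p,q)\in A\times B$ with $u_k(p)=a$ and $v_l(q)=b$.

\begin{lem}
Let $F$ be a set of prohibitions. There is a set $K\subset\mathbb R^{2t}$ of at most $|A|+|B|+|F|$ points, containing disjoint copies of $A$ and $B$, in which $p\in A$ is a parent of $q\in B$ exactly when no member of $F$ forbids $(p,q)$.
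\end{lem}
{\bf Proof.} Regard $\mathbb R^{2t}$ as a product of $t$ planes. Put $e(a,c)=(c+a,c-a)$ and $L=n+2$. Note that
\[e(a,c)\le e(a',c')\iff|a-a'|\le c'-c.\]
Choose distinct numbers $\varepsilon_p,\varepsilon_q\in[0,1/4]$ for the elements of $A$ and $B$. In plane $k$, give $p\in A$ the component $e(u_k(p)+\varepsilon_p,-L)$, and give $q\in B$ the component $e(v_k(q)+\varepsilon_q,L)$.

The points of $A$ have negative coordinates and those of $B$ have positive coordinates, so $p<q$ for all pairs. The points of $A$ are distinct and have the same coordinate sum, so they are incomparable. The same holds for $B$. Hence none of these points is between $p\in A$ and $q\in B$.

For each $(k,l,a,b)\in F$ add the point $z$ with component $e(a,-L+\frac12)$ in plane $k$, component $e(b,L-\frac12)$ in plane $l$, and component $(0,0)$ in the other planes. Outside plane $k$ the inequality $p\le z$ holds because of the signs. In plane $k$ it holds exactly when $u_k(p)=a$. Likewise $z\le q$ exactly when $v_l(q)=b$. So $z$ is between $p$ and $q$ exactly when its prohibition forbids $(p,q)$. Q.E.D.

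\medskip
{\bf Proof of Theorem 4.} Let $n\ge2$, $1\le m\le n$ and $s=\lceil2\log n\rceil$. There is a relation $E\subset[m]\times[n]$ with at least $mn/2$ pairs which contains no product of two sets of size $s$. Indeed, a uniformly random relation has enough pairs with probability at least $1/2$. It contains such a product with probability at most $n^{2s}2^{-s^2}/(s!)^2\le1/4$. We apply Lemma 3 three times, with $t=2$.

\emph{Coverings.} Take $n=m^2$, $A=[m]^3$ and $B=[n]\times[m]$. Let $u_1$ and $u_2$ be the first two entries of an element of $A$. Let $v_1=v_2$ be the first entry of an element of $B$. Use the prohibitions $(1,2,a,b)$ and $(2,1,a,b)$ for all $(a,b)\in([m]\times[n])\setminus E$. We obtain at most $3m^3$ points, and $(a,a',c)$ is a parent of $(b,c')$ exactly when both $(a,b)$ and $(a',b)$ belong to $E$.

Let $D_b$ be the number of $a$ with $(a,b)\in E$. By convexity, the number of parent pairs in $A\times B$ is
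\[m^2\sum_bD_b^2\ge m^2\cdot n\cdot(m/2)^2=m^6/4.\]
More than $s^2m$ elements of $A$ use at least $s$ values in their first two entries. More than $s^2m$ elements of $B$ use at least $s$ values in their first entry. By the choice of $E$, two such sets cannot form a block. Proposition 2 gives $W_4(3m^3)\ge m^5/(4s^2)$.

\emph{Networks.} Take $m=n$ and $A=B=[n]^2$. Write the elements of $A$ as $(u_1,u_2)$ and those of $B$ as $(v_1,v_2)$. With at most $2n^2$ prohibitions we require that $(u_1,v_2)\in E$ and $u_2=v_1$. The parent pairs in $A\times B$ then form $n$ disjoint copies of $E$. Proposition 2 gives $V_4(4n^2)\ge n^3/(2s^2)$.

\emph{Records.} Take $A=B=[n]$, with all maps equal to the identity. Each of the $2^{n^2}$ relations in $A\times B$ is obtained with at most $n^2+2n$ points. It is determined by the $2n$ records of $A$ and $B$. There are fewer than $2^{\ell+1}$ strings of length at most $\ell$, so $\ell_4(n^2+2n)\ge n/2-1$.

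All three quantities are nondecreasing in $N$, and the theorem follows. Q.E.D.

\medskip
For Theorem 5 we need a large set of triples in which every subset of a certain logarithmic size is spread out in some entry.

\begin{lem}
Let $n$ be sufficiently large and $s=\lceil96\log n\rceil$. There is a set $T\subset[n]^3$ with $n^2/9\le|T|\le n^2$ such that

(a) no two triples of $T$ agree in two entries;

(b) on any $s$ triples of $T$, some entry takes at least $s/6$ values.
\end{lem}
{\bf Proof.} Choose each triple independently with probability $1/(6n)$. The expected number chosen is $n^2/6$. The expected number of pairs violating (a) is $3n^2\binom n2/(6n)^2\le n^2/24$.

A set violating (b) lies in a product of three sets of size $r=\lfloor s/6\rfloor$. The expected number of such sets is at most
\[n^{3r}r^{3s}(6n)^{-s}\le(s^3/\sqrt n)^s<1.\]
Delete one triple from each violating pair or set. For some outcome at least $n^2/8-1\ge n^2/9$ triples remain. The bound $|T|\le n^2$ follows from (a). Q.E.D.

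\medskip
{\bf Proof of Theorem 5.} In Lemma 3 take $t=3$ and $A=B=T$, and let $u_k=v_k$ be the $k$th entry. Include each of the $6n^2$ prohibitions independently with probability $1/2$. This gives at most $8n^2$ points in $\mathbb R^6$.

Let $G$ be the set of parent pairs in $A\times B$. A given pair belongs to $G$ with probability $1/64$. Since $|G|\le|T|^2$, we have $|G|\ge|T|^2/128$ with probability at least $1/128$.

We show that, with probability tending to 1, the set $G$ contains no product $S\times S'$ with $|S|=|S'|=s$. For a set $S$ of $s$ triples of $T$, count the values taken by each entry, and let $\mu(S)$ be the middle one of the three counts. By Lemma 4(a), the set $S$ is determined by its projection on any two entries, and that projection has $s$ elements. In particular $\mu(S)\ge\sqrt s$.

The number of sets $S$ with $\mu(S)\le a$ is at most $3n^{2a}a^{2s}$. To specify one, we choose two entries, a list of $a$ values for each of them, and $s$ pairs of positions in these lists.

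Now fix $S$ and $S'$, and put $a=\max(\mu(S),\mu(S'))$. Suppose that $\mu(S)=a$; the other case is symmetric. By Lemma 4(b), some entry $l$ takes at least $s/6$ values on $S'$. Two entries take at least $a$ values on $S$, so one of them, say $k$, differs from $l$. For $S\times S'\subset G$ to hold, at least $as/6$ specified prohibitions $(k,l,\cdot,\cdot)$ must be absent. The probability that any such product lies in $G$ is therefore at most
\[\sum_{\sqrt s\le a\le s}9\,n^{4a}a^{4s}\,2^{-as/6}.\]
Here $n^{4a}\le2^{as/24}$ by the choice of $s$. For large $n$ we also have $a^{4s}\le2^{as/24}$, because $a\ge\sqrt s$. The sum is then at most $9s\,2^{-s^{3/2}/12}$, which tends to zero.

For large $n$, some outcome thus has $|G|=\Omega(n^4)$ and no such product. Proposition 2 gives $W_6(8n^2)=\Omega(n^4/\log n)$ and $V_6(8n^2)=\Omega(n^4/\log^2n)$.

Conversely, every graph on $M$ vertices can be covered by complete bipartite subgraphs with $O(M^2/\log M)$ vertices in total \cite{Tuz84}. We apply this to $\Pi(K)$, regarded as a bipartite graph between two copies of $K$. Q.E.D.

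\section{A lower bound for the Euclidean stopping criteria.}

We return to the transportation problem in the plane, with the Euclidean cost $\delta(p,q)=|p-q|$. Let $\alpha,\beta$ be feasible dual variables. For two sources $p$ and $p'$ put
\[H(p,p')=\{z\in\mathbb R^2:\ |z-p'|-\alpha(p')<|z-p|-\alpha(p)\}.\]
No sink in this set is admissible for $p$. These are the hyperbolic sets of \cite[Theorem 4(b)]{Kai09}, since the parameter $r-\Delta$ used there equals $\alpha(p')-\alpha(p)$. Each half-line or quadrant discarded by Proposition 4 or by Theorems 5 and 6 of that paper lies in one such set. For the two theorems this is how they are proved. For the proposition it follows from the triangle inequality, with $p'$ a source admissible for the tested sink.

We allow a search more freedom than this. An \emph{axial search} for $p$ is a family of axis-parallel rectangles which covers $K_2$. The rectangles may be degenerate or unbounded. Each must either be a single point, which represents a tested sink, or be contained in some $H(p,p')$. Let $S(p)$ be the least size of an axial search for $p$. A complete search by the criteria above, one which treats every source, takes at least
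\[S=\sum_{p\in K_1}S(p)\]
steps, where a step is the test of a sink or the discarding of a region.

\begin{thm}
Let the cost be Euclidean. The following lower bounds hold at every optimal dual solution.

(a) Let $K_1$ and $K_2$ be the full $n\times n$ grid, and let all storages be at most $C$. Let $d_1$ and $d_2$ be the optimal costs for the $L^1$ distance and the Euclidean distance. Then $S\ge(d_1-d_2)/C$.

(b) For even $n$ and $N=n^2$, there are two images on this grid, with grey-values $1$ and $2$, for which $S\ge N^{3/2}/8$.

(c) There is an assignment problem with $N$ sources and $N$ sinks in the plane for which $S\ge N(N+1)/2$.

The examples in (b) and (c) have optimal dual solutions with fewer than $2N$ admissible arcs.
\end{thm}

{\bf Remark 1.} Suppose that two fixed positive continuous pictures of equal mass are digitized on finer and finer grids. Then $d_1/N^{3/2}$ and $d_2/N^{3/2}$ converge to the two Kantorovich distances between the pictures. By (a) the search needs $\Omega(N^{3/2})$ steps whenever these two distances differ.

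{\bf Remark 2.} The theorem limits the axis-parallel criteria only. For example, a weighted Voronoi diagram \cite{For87} finds a source of least slack for every sink in total time $O(N\log N)$.

\begin{lem}
If $(p,q)$ is admissible, then the segment from $p$ to $q$ meets no set $H(p,p')$.
\end{lem}
{\bf Proof.} If a point $z$ of the segment were in $H(p,p')$, then
\[|q-p'|-\alpha(p')\le|q-z|+|z-p'|-\alpha(p')<|q-p|-\alpha(p)=\beta(q),\]
which contradicts feasibility. Q.E.D.

\medskip
{\bf Proof of Theorem 6.} We first show that, on the grid, an admissible arc with $q-p=(a,b)$ forces
\begin{equation}\label{steps}
S(p)\ge\min(|a|,|b|)+1.
\end{equation}
This is trivial if $ab=0$, so by symmetry we may assume $0<b\le a$. Consider the sinks $z_j=p+(\lfloor ja/b\rfloor,j)$, $0\le j\le b$. If $j<j'$, then $\lfloor j'a/b\rfloor>ja/b$. A rectangle containing $z_j$ and $z_{j'}$ therefore contains $p+(ja/b,j)$, which lies on the segment from $p$ to $q$. By Lemma 5 this rectangle cannot belong to an axial search. So the $b+1$ sinks need different rectangles, and (\ref{steps}) follows.

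By complementary slackness, an arc used by an optimal plan is admissible at every optimal dual solution. Let $\gamma$ be an optimal Euclidean plan. We have $|a|+|b|-\sqrt{a^2+b^2}\le\min(|a|,|b|)$. Using $\gamma$ as a plan for the $L^1$ cost, we obtain from (\ref{steps})
\[d_1-d_2\le\sum_{p,q}\gamma(p,q)S(p)\le CS.\]
This proves (a).

For (b), let the grid be $\{0,\dots,n-1\}^2$. Put $m=n/2$, $D=\{0,\dots,m-1\}^2$ and $v=(m,m-1)$. The first image has value 2 on $D$, the second has value 2 on $D+v$, and all other values are 1. Consider the plan which leaves one unit at every pixel and moves the remaining units by $v$. The variables
\[\alpha(p)=-\langle p,v\rangle/|v|,\qquad\beta(q)=\langle q,v\rangle/|v|\]
are feasible and make its arcs admissible, so the plan and these variables are optimal. By (\ref{steps}) we have $S(p)\ge m$ on $D$, and $S\ge m^3=N^{3/2}/8$.

The entries of $v$ are coprime, and $2v$ does not fit in the grid. For the displayed variables the only admissible arcs are therefore of the form $(p,p)$ or $(p,p+v)$. There are fewer than $2N$ of these.

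For (c), put $p_k=(k,-k)/(2N)$ and $q_k=p_k+(k,k)$ for $1\le k\le N$. The unique nearest source to $q_k$ is $p_k$. So $\alpha=0$ and $\beta(q_k)=k\sqrt2$ is an optimal dual solution whose admissible arcs are exactly the $N$ arcs $(p_k,q_k)$, and these arcs form an optimal plan.

If $i<j\le k$, then the point $z=p_k+(i+\frac12,i+\frac12)$ lies on the segment from $p_k$ to $q_k$ and satisfies $q_i\le z\le q_j$. By Lemma 5 the sinks $q_1,\dots,q_k$ need different rectangles in an axial search for $p_k$. Hence $S(p_k)\ge k$, and (c) follows by summation. Q.E.D.

\section{Summary.}

Stored by shared lists, nested or not, the parent sets of $N$ points in the plane need space $\Theta(N\log N)$ in the worst case. A bound of $N$ times a power of $\log N$ holds exactly in the dimensions $d\le3$. From six dimensions on, unnested lists need $\Theta(N^2/\log N)$ in the worst case. We have not determined the power of the logarithm for $d=3$, or the exponents for $d=4$ and $d=5$. Whatever storage is used, a complete search by the Euclidean half-line and quadrant criteria can need $\Omega(N^{3/2})$ steps on a grid and $\Omega(N^2)$ steps on a general planar set.

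\begin{thebibliography}{99}
\bibitem{AFPVX} P. K. Agarwal, K. Fox, D. Panigrahi, K. R. Varadarajan and A. Xiao, Faster algorithms for the geometric transportation problem, arXiv:1903.08263.
\bibitem{AGKR} S. Alstrup, C. Gavoille, H. Kaplan and T. Rauhe, Nearest common ancestors: a survey and a new algorithm for a distributed environment, \emph{Theory Comput. Syst.} 37 (2004).
\bibitem{AH23} S. Ashur and S. Har-Peled, On the rectangles induced by points, arXiv:2311.10637.
\bibitem{CY25} J. Cardinal and Y. Yuditsky, Compact representation of semilinear and terrain-like graphs, arXiv:2507.00252.
\bibitem{CILS} D. Chistikov, Sz. Iv\'an, A. Lubiw and J. Shallit, Fractional coverings, greedy coverings, and rectifier networks, arXiv:1509.07588.
\bibitem{For87} S. Fortune, A sweepline algorithm for Voronoi diagrams, \emph{Algorithmica} 2 (1987).
\bibitem{GKWW} P. Giannopoulos, C. Knauer, M. Wahlstr\"om and D. Werner, Hardness of discrepancy computation and $\varepsilon$-net verification in high dimension, \emph{J. Complexity} 28 (2012).
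\bibitem{GM59} E. N. Gilbert and E. F. Moore, Variable-length binary encodings, \emph{Bell System Tech. J.} 38 (1959).
\bibitem{GNO89} R. H. G\"uting, O. Nurmi and T. Ottmann, Fast algorithms for direct enclosures and direct dominances, \emph{J. Algorithms} 10 (1989).
\bibitem{JS13} S. Jukna and I. Sergeev, Complexity of linear Boolean operators, \emph{Found. Trends Theor. Comput. Sci.} 9 (2013).
\bibitem{Kai98} T. Kaijser, Computing the Kantorovich distance for images, \emph{J. Math. Imaging Vision} 9 (1998).
\bibitem{Kai09} T. Kaijser, Improving the primal-dual algorithm for the transportation problem in the plane, arXiv:0908.1649.
\bibitem{OW88} M. H. Overmars and D. Wood, On rectangular visibility, \emph{J. Algorithms} 9 (1988).
\bibitem{Sch16} B. Schmitzer, A sparse multi-scale algorithm for dense optimal transport, arXiv:1510.05466.
\bibitem{Tuz84} Zs. Tuza, Covering of graphs by complete bipartite subgraphs; complexity of 0--1 matrices, \emph{Combinatorica} 4 (1984).
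\bibitem{Wil89} R. Wilber, Lower bounds for accessing binary search trees with rotations, \emph{SIAM J. Comput.} 18 (1989).
\end{thebibliography}

\end{document}
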